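\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\erf}{erf}

\title{Quantum dynamic algorithms for singular values and determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QRAM data structures of Kerenidis and Prakash store a matrix $A$ under entry updates and support quantum linear algebra at a cost proportional to a parameter $\mu(A)$. They do not reveal the norm, the condition number or the rank of $A$, and recovering these from the stored data can take a polynomial number of quantum queries. We show that a data structure that uses the quantum computer during updates can keep the entire spectrum up to date. If $\mu(A)\le\mu$, it maintains a classical estimate of every singular value $\sigma_i$ with error $\epsilon(\sigma_i+\lambda)$ in worst-case time $\tO(\mu/\lambda\epsilon^2)$ per update. For constant $\epsilon$ this is the cost of one quantum linear system solve. We also maintain the exact rank and, to relative error, the determinant of well-conditioned matrices. The spectral norm of an arbitrary real $n\times n$ matrix is maintained to relative error $\epsilon$ in amortized time $\tO(\sqrt n/\epsilon^2)$, and in time $\tO(\sqrt s/\epsilon^2)$ if the matrix is $s$-sparse. The classical update times known for these problems are polynomial in $n$. Our main tool is an online algorithm that follows a smooth spectral sum to constant absolute error, with a number of queries that is optimal up to logarithmic factors.
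\end{abstract}

\section{Introduction}

The quantum linear system solver of Harrow, Hassidim and Lloyd \cite{HHL} and its successors can run in time polylogarithmic in the dimension, given suitable access to the matrix. Kerenidis and Prakash \cite{KP16,KP} provided such access for unstructured data. They store the matrix in a quantum random access memory (QRAM), in a form that allows an entry to be inserted, changed or deleted in polylogarithmic time. The cost of loading the data is thus paid one entry at a time, and the matrix may change between one computation and the next.

Their algorithms also need spectral information. The spectral norm sets the scaling of the matrix and the step size of gradient descent, and the condition number sets the precision and the number of steps. The procedure given for the norm in \cite{KP} takes time $\tO(\norm{A}_F^2/\norm{A}^2)$ to reach constant relative error, and is treated there as a one-time cost. For a well-conditioned $n\times n$ matrix this is linear in $n$. Moreover, one update can make the answer obsolete, and can make a well-conditioned matrix singular.

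No better estimation procedure removes the difficulty. Consider the direct sum of $n/2$ blocks $\left(\begin{smallmatrix}1&1\\1&s_j\end{smallmatrix}\right)$ with $s_j=\pm1$. The data structures of \cite{KP} depend on $s_j$ only in the leaves that store it. The norm is $2$ if some $s_j=1$ and $\sqrt2$ otherwise, and the rank is $n-\#\{j:s_j=1\}$. Estimating the norm therefore takes $\Omega(\sqrt n)$ quantum queries to the memory \cite{BBBV}, and finding the rank takes $\Omega(n)$ \cite{BBCMW}.

This suggests a question that, to our knowledge, has not been considered. \emph{Can a QRAM data structure use the quantum linear algebra that it supports to keep its own spectrum up to date?} We show that it can. At about the cost of one linear system solve per update, the data structure holds at all times a classical table from which any singular value can be read.

\subsection{The QRAM data structure model}\label{model}

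We follow \cite{KP}. The memory is classical, and it can be read in superposition in polylogarithmic time. A data structure for $A\in\R^{m\times n}$ is \emph{efficient} if it takes memory $\tO(\nnz(A))$ and polylogarithmic time per update, where $\nnz(A)$ is the number of nonzero entries. The matrix is initially zero, and an update assigns a new value to one entry. Entries are $b$-bit fixed-point numbers.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, $d=m+n$, and $s_1(A)$ for the largest $\ell_1$ norm of a row. We use the normalization
\[
\mu(A)=\min\Big(\norm{A}_F,\ \sqrt{s_1(A)\,s_1(A^T)}\Big)
\]
from \cite{KP}. It satisfies $\norm A\le\mu(A)\le\sqrt{\min(m,n)}\,\norm A$. If $A$ is $s$-sparse, meaning that each row and column has at most $s$ nonzero entries, then $\mu(A)\le\sqrt s\,\norm A$. Setting entries to zero does not increase $\mu(A)$.

We make one addition to the model: \emph{the update procedure may run quantum circuits}. The inputs, the stored data and the answers all remain classical. For our worst-case bounds a small quantum workspace stays coherent from one update to the next. Without this, the same bounds hold in the amortized sense.

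The notation $\tO$ hides factors polynomial in $b$ and in the logarithms of the dimensions and of the other parameters. Our data structures have a one-time setup that does not depend on the data and takes time polynomial in the update time. Over any $\poly(d)$ operations, all their answers are correct with probability $1-1/\poly(d)$. This holds even if the updates depend on earlier answers.

\subsection{Maintaining the singular values}

Our main result is the following.

\begin{result}[Theorem \ref{spectrum}]\label{r1}
Let $0<\lambda\le\mu$ and $0<\epsilon\le1$, and suppose that $\mu(A)\le\mu$ at all times. There is a QRAM data structure with worst-case update time $\tO(\mu/\lambda\epsilon^2)$ that, given any index $i$, returns in classical time $\tO(1)$ a number $\overline\sigma_i$ with
\[
|\overline\sigma_i-\sigma_i|\le\epsilon(\sigma_i+\lambda).
\]
\end{result}

No assumption is made on the signs of the entries, the rank, or the gaps between singular values. The data structure is efficient whenever $\mu/\lambda$ and $1/\epsilon$ are polylogarithmic. With $\lambda=1/\kappa$ and constant $\epsilon$, it follows to relative error all singular values above $1/\kappa$, in time $\tO(\mu\kappa)$ per update. This matches the cost of solving one linear system with singular values in $[1/\kappa,1]$ by the algorithm of \cite{CGJ}.

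The bound $\mu$ need not be fixed in advance if amortized time is acceptable.

\begin{result}[Theorem \ref{scalefree}]\label{r2}
The spectral norm of an arbitrary real $n\times n$ matrix can be maintained under entry updates, to relative error $\epsilon$, in amortized time $\tO(\sqrt n/\epsilon^2)$. For $s$-sparse matrices the time is $\tO(\sqrt s/\epsilon^2)$.
\end{result}

\subsection{A quantum method for spectral sums}

To locate every singular value it is enough to count the eigenvalues of a symmetric matrix $H$ above each of several thresholds. Such a count is approximated by $\tr f(H)$, where $f$ is a step function smoothed at a scale $\delta$. The count must be right to within less than one, although it may be as large as the dimension. We explain the method for a matrix that changes by rank-one steps, $H_t=H_{t-1}+c_tu_tu_t^T$, and is accessed with normalization $1$.

A first attempt is to estimate each increment $D_t=\tr f(H_t)-\tr f(H_{t-1})$ and add up the estimates. This is promising because $D_t$ is determined by the spectral measure of the known vector $u_t$, so no search through the whole space is needed. But the errors accumulate. Even unbiased errors add up to $\sqrt N$ times the error of one step after $N$ steps.

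The first idea is to measure the increments together. The data structure remembers its past, so we can run the circuit for $D_t$ on a superposition of $k$ consecutive times. Knowing the sum of the increments to error $\eta$ means knowing their mean to error $\eta/k$, and amplitude estimation achieves this with $O(k/\eta)$ calls. The cost is linear in the length of the window, so it can be charged to the updates in the window. Every initial segment of time is a union of logarithmically many dyadic windows, and only that many errors are ever added. Estimating the mean by classical sampling would take order $k^2$ calls.

The second idea makes one call cost $\tO(1/\delta)$. The increment is a contour integral of $\log\Delta(z)$, where $\Delta(z)=1+c\,u^T(H-z)^{-1}u$. Inverting $H-z$ takes time $\tO(1/\delta)$, but it yields $\Delta(z)-1$ only as an amplitude scaled down by $\delta$, and undoing this would cost another factor $1/\delta$. We instead write the logarithm as an average of bounded fractions. Each fraction is, at full scale, an entry of the inverse of $H-z$ bordered by one extra row and column.

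\begin{result}[Informal version of Theorem \ref{online} and Proposition \ref{lower}]
Along a sequence of rank-one steps, the change in $\tr f(H)$ can be maintained to absolute error $\eta$ with $\tO(1/\delta\eta)$ queries and gates per step. This number of queries is optimal up to logarithmic factors.
\end{result}

\subsection{Applications}

\noindent{\it Rank and determinant.}
Absolute error in a spectral sum gives exact ranks, and relative error in determinants.

\begin{result}[Theorem \ref{det}]
Suppose that $\mu(A)\le\mu$ at all times. There is a QRAM data structure with worst-case update time $\tO(\mu/\lambda\eta)$ that, whenever $A$ has no singular value in $(0,\lambda)$, returns the rank of $A$ exactly and the product of its nonzero singular values within a factor $e^{\pm\eta}$.
\end{result}

\noindent For example, the number of spanning trees of a bounded-degree expander can be maintained within one percent in polylogarithmic time per edge update.

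\medskip\noindent{\it Weighted least squares.}
The gradient descent algorithm of \cite{KP} depends on the extreme eigenvalues of $X^TWX$, where the diagonal matrix $W$ of weights arrives as a stream. A change of one weight rescales a whole row of $\sqrt W X$. Theorem \ref{wls} maintains the spectrum under such changes, with no dependence on the length of the row except through $\mu(X)$.

\subsection{Related Work and Discussion}

Classical dynamic algorithms for the determinant, the rank and the largest eigenvalue rest on dynamic matrix inversion. They take $O(n^{1.447})$ arithmetic operations per entry update by Sankowski \cite{San}, improved to $O(n^{1.407})$ by van den Brand, Nanongkai and Saranurak \cite{BNS}. Rank $r$ can be maintained in time $\tO(r^{1.405})$ \cite{BKZ}. The determinant and rank algorithms are exact and, unlike ours, need no conditioning assumption. The norm can also be recomputed after each update in time nearly linear in $\nnz(A)$. Adil and Saranurak \cite{AS} asked for a classical algorithm that approximates the largest eigenvalue in polylogarithmic update time, and gave one for positive semidefinite matrices that only decrease. Result \ref{r2} gives a fully dynamic quantum counterpart for the norm of sparse matrices with arbitrary signs.

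Quantum algorithms for spectral sums of a fixed matrix were studied by Luongo and Shao \cite{LS}. Such algorithms estimate a normalized trace, so constant absolute error in the trace costs time linear in the dimension. The example above shows that this cannot be avoided when the computation starts from scratch.

Several of our ingredients are standard. The formula for $D_t$ is the finite-dimensional case of Krein's trace formula \cite{Krein}. Dyadic windows come from the logarithmic method \cite{BS}, and were used to control the noise in running sums in \cite{DNPR}. Background computation and rebuilding follow Overmars \cite{Ov}, and access to the past is partial persistence \cite{DSST}. Adding a suitably scaled coordinate to avoid a small amplitude is a device used for span programs \cite{IJ} and linear systems \cite{Dal}. What is new here is the circuit for one increment, and the observation that the linear cost of amplitude estimation lets a spectral sum be maintained at constant absolute error.

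We do not prove a separation from classical data structures. Proposition \ref{classical} gives some evidence for one: a classical analogue of Theorem \ref{det} would estimate the trace of any $v$-qubit circuit in time about $2^v$, where we know no method faster than about $4^v$. We also note that the drop from polynomial to polylogarithmic update time is a polynomial saving in the total time of a sequence that builds the whole matrix. Finally, our lower bound concerns algorithms that access the matrices by queries. It does not apply to data structures that have read all the entries. Whether singular vectors can be maintained at a similar cost is open.

\section{Quantum Preliminaries}

\subsection{Quantum Algorithms}

We write $\iota$ for the imaginary unit. A unitary is a \emph{block encoding} of a matrix $M$ if $M$ is the block in which the ancilla qubits start and end in $\ket0$. Products and linear combinations of block encodings are formed in the usual way \cite{GSLW}. A complex number of modulus at most one that is held in a register is block encoded by a controlled rotation. We treat such rotations and the arithmetic behind them as exact. In a circuit with $T$ operations it suffices to perform each with error $1/\poly(T)$, at polylogarithmic cost.

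\begin{theorem}[QRAM block encodings \cite{KP16,KP,CGJ}]\label{kp}
There is an efficient QRAM data structure for $A$, with classical updates, that gives the value $\mu(A)$ and implements a block encoding of $A/\mu(A)$ in time $\tO(1)$.
\end{theorem}

\noindent We keep the row and column norms in balanced search trees, so that $\mu(A)$ remains correct when entries decrease.

\begin{theorem}[Matrix inversion {\cite[Theorem 41]{GSLW}}]\label{inv}
Given a block encoding of $M/B$, where $M$ is square with all singular values at least $\omega$, a block encoding of a matrix within $\xi$ of $\frac\omega2M^{-1}$ can be implemented with $O(\frac B\omega\log\frac{B}{\omega\xi})$ calls to it and its inverse, and $\tO(1)$ other gates per call. The other gates do not depend on $M$.
\end{theorem}

\begin{theorem}[Amplitude estimation \cite{BHMT}]\label{ae}
The acceptance probability of a unitary circuit can be estimated to additive error $\xi$, with failure probability at most $\gamma$, using $O(\xi^{-1}\log(1/\gamma))$ calls to the circuit and its inverse.
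\end{theorem}

\section{The quantum algorithm for spectral sums}

In this section the matrices are given by queries. Section \ref{ds} implements the queries.

\begin{definition}\label{path}
A \emph{path} with normalization $\alpha$ is a sequence $H_0,\dots,H_N$ of real symmetric $d\times d$ matrices with $\norm{H_t}\le\alpha$ and $H_t=H_{t-1}+c_tu_tu_t^T$, where $c_t\in\R$ and $\norm{u_t}=1$. It comes with three unitaries, each controlled on a register holding $t$: a block encoding of $H_t/\alpha$, a preparation of $\ket{u_t}$, and a unitary that writes $c_t$. A \emph{query} is a controlled use of one of these or of its inverse. The path is revealed online, so after step $t$ only indices up to $t$ may be queried.
\end{definition}

\begin{definition}
A \emph{filter} with center $y_0$ and width $\delta>0$ is a function $f(y)=g((y-y_0)/\delta)$. Here $g$ is a fixed entire function that is real on $\R$, both $g$ and $g'$ can be evaluated in polynomial time, and for some constant $C\geq1$,
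\[
|g'(x+\iota y)|\le Ce^{-|x|}\qquad(x\in\R,\ |y|\le2).
\]
\end{definition}

\noindent We will use two choices of $g$, whose derivatives have Gaussian decay in the strip:
\begin{equation}\label{profiles}
g_1(y)=\frac{1+\erf(y)}2,\qquad g_2(y)=\int_1^4e^{-ry^2}\,\frac{dr}r .
\end{equation}

Fix a path and a filter, and put
\[
q=1+\frac{\alpha+|y_0|}\delta,\qquad D_t=\tr f(H_t)-\tr f(H_{t-1}).
\]

\subsection{The quantum step}

We construct a circuit whose acceptance probability encodes $D_t$. In this subsection we rescale so that $\alpha+|y_0|+\delta=1$. Then $q=1/\delta$ and $|c_t|\le2$. Exchanging $H_{t-1}$ and $H_t$ changes the signs of $c_t$ and $D_t$. It therefore suffices to consider
\[
H'=H+cuu^T,\qquad 0\le c\le2,\qquad D=\tr f(H')-\tr f(H).
\]
For $\im z>0$ and $\rho>0$ define
\[
\Delta(z)=1+c\,u^T(H-z)^{-1}u,\qquad
p(z,\rho)=\frac{\iota\rho}{\Delta(z)+\iota\rho},\qquad
k(z,\rho)=\frac{\iota\rho}{1+\iota\rho}-p(z,\rho).
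\]
We have $\im\Delta(z)=c\,\im z\,\norm{(H-z)^{-1}u}^2\ge0$. Hence $|\Delta+\iota\rho|\ge\max(|\Delta|,\rho)$, and in particular $|p|\le1$ and $|k|\le2$.

\begin{lemma}\label{formula}
Let $z(x)=y_0+\delta(x+\iota)$. Then
\begin{equation}\label{double}
D=\frac1\pi\im\int_\R\int_\R g'(x+\iota)\,k(z(x),e^r)\,dr\,dx ,
\end{equation}
and $|k(z(x),e^r)|\le2q\,e^{-|r|}$.
\end{lemma}

\begin{proof}
Let $h_j$ and $h_j'$ be the eigenvalues of $H$ and $H'$. By the matrix determinant lemma, $\Delta(z)=\prod_j(h_j'-z)/(h_j-z)$. With the principal branch of the logarithm,
\begin{equation}\label{logdelta}
\log\Delta(z)=\sum_j\int_{h_j}^{h_j'}\frac{dy}{y-z}\qquad(\im z>0).
\end{equation}
Indeed, both sides are holomorphic in the upper half plane, have the same exponential, and tend to zero as $z\to\iota\infty$.

Apply Cauchy's formula to $f'$ on the strip $|\im z|\le\delta$. The integrals over the two boundary lines are complex conjugates, so for real $y$,
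\[
f'(y)=\frac1\pi\im\int_{\R+\iota\delta}\frac{f'(z)}{y-z}\,dz .
\]
We integrate over $y$ from $h_j$ to $h_j'$, sum over $j$, and use \eqref{logdelta}. This gives
\begin{equation}\label{krein}
D=\frac1\pi\im\int_\R g'(x+\iota)\log\Delta(z(x))\,dx .
\end{equation}

The function $\rho\mapsto\log(1+\iota\rho)-\log(\Delta+\iota\rho)$ has derivative $k/\rho$. It tends to $-\log\Delta$ as $\rho\to0$ and to zero as $\rho\to\infty$. Hence $\log\Delta(z)=\int_\R k(z,e^r)\,dr$, and substituting in \eqref{krein} proves \eqref{double}.

For the bound, let $\im z=\delta$. Then $|\Delta-1|\le c/\delta\le2q$. The determinant lemma also gives $1/\Delta=1-c\,u^T(H'-z)^{-1}u$, so $|\Delta-1|/|\Delta|\le2q$. Therefore
\[
|k|=\frac{\rho\,|\Delta-1|}{|1+\iota\rho|\,|\Delta+\iota\rho|}
\le\min\Big(\frac{|\Delta-1|}\rho,\ \frac{\rho\,|\Delta-1|}{|\Delta|}\Big)\le2q\min(\rho,1/\rho).\qedhere
\]
\end{proof}

Next we realize $p(z,\rho)$ as an entry of an inverse. Adjoin a basis vector $e_0$ to $\C^d$.

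\begin{lemma}\label{border}
Let $\im z=\delta$, $\rho>0$ and $\beta=\delta/(\delta+\rho)$. The matrix
\[
M=\begin{pmatrix}H-z&\sqrt{c\beta}\,u\\ \sqrt{c\beta}\,u^T&-\beta(1+\iota\rho)\end{pmatrix}
\]
on $\C^d\oplus\C e_0$ has all singular values at least $\delta/10$. Moreover $\beta\rho\le\delta$ and
\[
p(z,\rho)=-\iota\beta\rho\;e_0^TM^{-1}e_0 .
\]
\end{lemma}

\begin{proof}
Let $\psi=(v,a)$ be a unit vector and $\omega=\norm{M\psi}$. Taking the imaginary part of $\psi^\dagger M\psi$ gives
\begin{equation}\label{dissip}
\delta\norm v^2+\beta\rho|a|^2\le\omega .
\end{equation}
If $\rho\ge\delta$, then $\beta\rho\ge\delta/2$, and so $\omega\ge\delta/2$.

If $\rho<\delta$, then $\beta>1/2$. The last coordinate of $M\psi$ gives $\beta|a|\le\omega+\sqrt{c\beta}\,\norm v$, so $|a|\le2\omega+2\norm v$. By \eqref{dissip},
\[
1=\norm v^2+|a|^2\le9\norm v^2+8\omega^2\le9\omega/\delta+8\omega^2 .
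\]
Since $\delta\le1$, this forces $\omega\ge\delta/10$.

Finally, the Schur complement of $H-z$ in $M$ is $-\beta(1+\iota\rho)-c\beta\,u^T(H-z)^{-1}u=-\beta(\Delta(z)+\iota\rho)$. Its reciprocal is $e_0^TM^{-1}e_0$.
\end{proof}

\begin{proposition}\label{step}
For $0<\xi\le1/2$ there are a known number $\Lambda=O(\log^2(q/\xi))$ and a unitary circuit, controlled on $t$, with $\tO(q)$ queries and gates on $\tO(1)$ qubits. It accepts with probability $\frac12+\widetilde D_t/\Lambda$, where $|\widetilde D_t-D_t|\le\xi$.
\end{proposition}

\begin{proof}
We first discretize \eqref{double}. The integrand is at most $2Cq\,e^{-|x|-|r|}$ in modulus, so restricting it to the square $[-R,R]^2$ changes the integral by at most $16Cq\,e^{-R}$. We take $R=\lceil\ln(48Cq/\xi)\rceil$, which makes this at most $\xi/3$.

The integrand has Lipschitz constant $O(1)$. To see this, note that $\partial_r\,p(z,e^r)=p(1-p)$, and that the other fraction in $k$ satisfies the same identity. Also $p$ is holomorphic in $z$ and bounded by one on the upper half plane, so Cauchy's estimate gives $|\partial_x\,p(z(x),\rho)|\le1$. Cauchy's estimate also gives $|g''(x+\iota)|\le C$. Thus, with a further error of $\xi/3$, the integral equals $4R^2$ times the average of the integrand over a uniform grid whose points are indexed by $O(\log(R/\xi))$ qubits.

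The circuit reads $c_t$, sets $c=|c_t|$ and $u=u_t$, and takes $H=H_{t-1}$ if $c_t\ge0$ and $H=H_t$ otherwise. Controlled on a grid point $(x,r)$, it block encodes the matrix $M$ of Lemma \ref{border} with $z=z(x)$ and $\rho=e^r$. This matrix is a linear combination of $(H/\alpha)\oplus0$, $I\oplus0$, $ue_0^T$, $e_0u^T$ and $e_0e_0^T$. The coefficients have modulus at most $1$, $R+1$, $\sqrt2$, $\sqrt2$ and $2$, and are computed from $(c,x,r)$. Hence $M/B$ has a block encoding with $O(1)$ queries, for a number $B=O(R)$ that does not depend on $(t,x,r)$.

Apply Theorem \ref{inv} with $\omega=\delta/10$. The same circuit serves for all $(t,x,r)$, and it has $\tO(q)$ queries and gates. Take its $(e_0,e_0)$ entry and multiply by $-\iota\beta\rho/\delta$, which has modulus at most one. By Lemma \ref{border} we obtain a block encoding of the scalar $p/20$. A linear combination with the known fraction in $k$ gives $k/40$. We multiply by $\mathrm{sign}(c_t)\,g'(x+\iota)/C$, and average over the grid by applying Hadamard gates to the grid register before and after.

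By \eqref{double}, the imaginary part of the resulting amplitude is $\pi D_t/(160CR^2)$, up to the errors in the discretization and the inversion. A Hadamard test accepts with probability $\frac12$ plus half of this imaginary part. So we put $\Lambda=320CR^2/\pi$ and run the inversion with error $\xi/(3\Lambda)$.
\end{proof}

\subsection{The online algorithm}

A \emph{window of level $l$} is a set of steps $(j2^l,(j+1)2^l]$ with $j\ge0$ an integer.

\begin{lemma}\label{window}
For a window $I$ of level $l$ and $0<\eta'\le1$, the sum $\sum_{t\in I}D_t$ can be estimated to additive error $\eta'$, with failure probability at most $\gamma'$, using $\tO(2^lq/\eta')$ queries and gates on $\tO(1)$ qubits.
\end{lemma}

\begin{proof}
Run the circuit of Proposition \ref{step} with $\xi=\eta'/2^{l+1}$ on the uniform superposition over $t\in I$. It accepts with probability $\frac12+(2^l\Lambda)^{-1}\sum_{t\in I}\widetilde D_t$. Use Theorem \ref{ae} to estimate this probability to error $\eta'/(2^{l+1}\Lambda)$. This gives $\sum_{t\in I}\widetilde D_t$ within $\eta'/2$, and that sum is within $\eta'/2$ of $\sum_{t\in I}D_t$.
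\end{proof}

\begin{algo}[Online estimation of a spectral sum]\label{alg}
The parameters are an error $\eta$ and a failure probability $\gamma$. Let $L=\lceil\log_2(N+1)\rceil$. After step $t$, do the following.
\begin{enumerate}
\item For each $0\le l<L$ such that a window of level $l$ ends at $t$, start the procedure of Lemma \ref{window} for that window, with $\eta'=\eta/2L$ and $\gamma'=\gamma/2N$. Divide its queries and gates into $2^l$ consecutive parts of nearly equal size.
\item Execute the next part of every unfinished procedure. Keep the two most recently completed estimates of each level.
\item For $0\le l\le L$, put $t_l=\max\big(0,\ 2^l(\lfloor(t+1)/2^l\rfloor-1)\big)$. Output the sum $E_t$, over all $l<L$, of the estimates for the windows of level $l$ contained in $(t_{l+1},t_l]$.
\end{enumerate}
\end{algo}

\subsection{Analysis}

\begin{theorem}\label{online}
Let $0<\eta,\gamma\le1/2$. Algorithm \ref{alg} uses $\tO(1)$ qubits, and $\tO(q/\eta)$ queries and gates after each step. With probability at least $1-\gamma$,
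\[
\big|E_t-\big(\tr f(H_t)-\tr f(H_0)\big)\big|\le\eta\qquad\text{for all }t\le N.
\]
This holds even if each step is chosen after seeing the earlier outputs.
\end{theorem}

\subsubsection{Correctness}

The procedure for the window $(j2^l,(j+1)2^l]$ runs during the steps $(j+1)2^l,\dots,(j+2)2^l-1$. After step $t$, the completed windows of level $l$ are therefore exactly those contained in $(0,t_l]$.

We have $t_0=t$ and $t_L=0$. Before the maximum with zero is taken, $t_l$ lies in $(t+1-2^{l+1},\,t+1-2^l]$. Hence $0\le t_l-t_{l+1}<3\cdot2^l$. Both $t_l$ and $t_{l+1}$ are multiples of $2^l$, so $(t_{l+1},t_l]$ consists of at most two windows of level $l$, and these are the most recently completed ones. Thus step 3 partitions $(0,t]$ into at most $2L$ windows whose estimates are available. The sums of $D_t$ over these windows telescope to $\tr f(H_t)-\tr f(H_0)$. If no procedure fails, the total error is at most $2L\eta'=\eta$.

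A procedure queries only indices that were fixed before it started, and it uses its own qubits. Its failure probability is thus at most $\gamma'$, whatever happened earlier and however later steps are chosen. There are fewer than $2N$ windows, so a union bound applies.

\subsubsection{Running time}

At most one procedure of each level is active at a time. A procedure of level $l$ costs $\tO(2^lq/\eta)$ and is divided into $2^l$ parts. Summing over the $L$ levels gives the bounds in Theorem \ref{online}. If each procedure is instead run to completion as soon as it starts, the same time bound holds in the amortized sense, and no quantum state is kept between steps.\qed

\subsection{A lower bound}

\begin{proposition}\label{lower}
Let $N\ge24$ and $0<\delta,\eta\le1/2$. There is a filter of width $\delta$ and center $O(1)$ for which estimating $\tr f(H_N)-\tr f(H_0)$ to error $\eta$, with probability $2/3$, requires $\Omega(N/\delta\eta)$ queries to a path with normalization $2$. This holds even if the spectrum of $H_0$ and all the steps $(c_t,u_t)$ are known in advance.
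\end{proposition}

\begin{proof}
Let $H_0$ be the direct sum of $N$ copies of the reflection $\left(\begin{smallmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{smallmatrix}\right)$. Step $t$ adds $1$ to the first diagonal entry of the $t$-th copy. We encode $H_t/2$ as the average of the unitary $H_0$ and the known projector $H_t-H_0$. The query unitaries for the angles $0$ and $\theta$ then differ by at most $\theta$ in norm.

An updated copy has eigenvalues $h_\pm=\frac12\pm\sqrt{5/4+\sin\theta}$. Take $f(y)=g_1((y-y_0)/\delta)$ with $y_0=(1+\sqrt5)/2$. For $0\le\theta\le\delta$ we have $|h_+-y_0|\le\delta/2$ and $|h_--y_0|\ge\sqrt5$, so
\[
\frac d{d\theta}\big(f(h_+)+f(h_-)\big)\ge\frac{e^{-1/4}-e^{-20}}{\sqrt\pi\,\delta}\cdot\frac{\cos\theta}{2\sqrt{5/4+\sin\theta}}\ge\frac1{8\delta}.
\]
The correct answers for $\theta=0$ and $\theta=24\eta\delta/N$ therefore differ by at least $3\eta$, and the algorithm distinguishes these two cases. After $T$ queries its states in the two cases are within $24T\eta\delta/N$ of each other, by the hybrid argument \cite{BBBV}. Hence $T=\Omega(N/\delta\eta)$.
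\end{proof}

\section{A QRAM data structure that maintains its spectrum}\label{ds}

\subsection{A data structure for spectral sums}

Let $H(A)=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. This is a symmetric $d\times d$ matrix whose nonzero eigenvalues are $\pm\sigma_i$, for the nonzero singular values $\sigma_i$ of $A$.

\begin{theorem}\label{sums}
Fix $\mu>0$, $0<\eta\le1/2$, and filters $f_1,\dots,f_K$ with centers $y_j$ and widths $\delta_j$. Let $Q=\sum_j\big(1+(\mu+|y_j|)/\delta_j\big)$. Suppose that $\mu(A)\le\mu$ at all times. There is a QRAM data structure that maintains every $\tr f_j(H(A))$ to additive error $\eta$. It has worst-case update time $\tO(Q/\eta)$, and uses memory $\tO(\nnz(A)+Q)$ and $\tO(K)$ qubits.
\end{theorem}

\begin{proof}
We first describe an \emph{instance}, which starts from the zero matrix and handles $O(d^2)$ updates with memory proportional to their number.

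An instance runs the data structure of Theorem \ref{kp} and keeps a list of the updates. It also records every write to memory in a balanced search tree, keyed by the address and then by the time. The content of an address at an earlier time is found by a predecessor search. Performed reversibly, this search takes $\tO(1)$ QRAM queries, and it can be applied to a superposition of addresses and times. So, controlled on a time, we can block encode $A/\mu$ and $H(A)/\mu$ for the matrix $A$ held at that time. The extra factor $\mu(A)/\mu$ is supplied by a rotation.

Suppose an update adds $c$ to the entry $(i,j)$. Entries are bounded by $\norm A\le\mu$, so $|c|\le2\mu$. The matrix $H(A)$ changes by
\begin{equation}\label{twosteps}
c\,u_+u_+^T-c\,u_-u_-^T,\qquad u_\pm=\tfrac1{\sqrt2}(e_i,\pm e_j).
\end{equation}
We treat this as two steps of a path. The intermediate matrix $H(A)+cu_+u_+^T$ is block encoded by a linear combination with normalization $3\mu$. We obtain a path with $\alpha=3\mu$ and $H_0=0$, whose queries take time $\tO(1)$. The instance runs Algorithm \ref{alg} for each filter, with $\gamma=1/(K\poly(d))$, and adds $\tr f_j(H_0)=d\,f_j(0)$ to the output. Procedures are paused only between queries, so rebalancing the search tree does not disturb them. Theorem \ref{online} gives the error and time bounds.

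To bound the memory we divide time into phases. During a phase one instance answers the queries while a new one is built. Suppose the phase starts with $w$ nonzero entries. Their positions can be read from the recorded past of the old instance. Each update is applied to both instances, and in addition the current values at four of these $w$ positions are written to the new instance. After $\max(1,\lceil w/4\rceil)$ updates the new instance holds $A$. It then replaces the old one, and the next phase begins.

Every entry of the matrix in the new instance is either zero or equal to the current entry of $A$, so the bound $\mu$ holds for it. An instance lives for two phases and receives $O(w+1)$ updates. Throughout that time $\nnz(A)\ge9w/16-2$. This gives the memory bound, where the term $Q$ accounts for the descriptions of the inversion circuits and the stored estimates.
\end{proof}

\subsection{All singular values}

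\begin{theorem}\label{spectrum}
Let $0<\lambda\le\mu$ and $0<\epsilon\le1$, and suppose that $\mu(A)\le\mu$ at all times. There is a QRAM data structure with worst-case update time $\tO(\mu/\lambda\epsilon^2)$, memory $\tO(\nnz(A)+\mu/\lambda\epsilon^2)$ and $\tO(1/\epsilon)$ qubits that, given $i$, returns in classical time $\tO(1)$ a number $\overline\sigma_i$ with $|\overline\sigma_i-\sigma_i|\le\epsilon(\sigma_i+\lambda)$.
\end{theorem}

\begin{proof}
Define thresholds $x_j=\lambda((1+\epsilon)^j-1)$ for $j\ge0$, and let $J$ be the least index with $x_J\ge\mu$. Then $J=\tO(1/\epsilon)$ and $x_J\le4\mu$. For $0\le j<J$, let $f_j$ be the filter built from $g_1$ with center $(x_j+x_{j+1})/2$ and width
\[
\delta_j=\frac{x_{j+1}-x_j}{2\sqrt{\ln(8d)}}=\frac{\epsilon\lambda(1+\epsilon)^j}{2\sqrt{\ln(8d)}} .
\]
We apply Theorem \ref{sums} with $\eta=1/4$. Summing the geometric series gives $Q=\tO(\mu/\lambda\epsilon^2)$, as required.

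For $y\ge0$ we have $g_1(-y)=1-g_1(y)\le\frac12e^{-y^2}$. So $f_j$ takes values in $[0,1]$, is at most $1/(16d)$ on $(-\infty,x_j]$, and is at least $1-1/(16d)$ on $[x_{j+1},\infty)$. Let $\nu(x)$ be the number of singular values greater than $x$. Then
\[
\nu(x_{j+1})-\tfrac1{16}\le\tr f_j(H(A))\le\nu(x_j)+\tfrac1{16}.
\]
Rounding the maintained estimate to the nearest integer gives a number $n_j$ with
\[
\nu(x_{j+1})\le n_j\le\nu(x_j).
\]
Put $n_J=0$. The same inequalities hold for $j=J$, since $\sigma_1\le\mu\le x_J$. In particular the sequence $n_0,\dots,n_J$ is nonincreasing.

Given $i$, we find by binary search the least $j$ with $n_j<i$ and return $\overline\sigma_i=x_j$. Since $\nu(x_{j+1})<i$, we have $\sigma_i\le x_{j+1}$. If $j\ge1$, then $\nu(x_{j-1})\ge n_{j-1}\ge i$, so $\sigma_i>x_{j-1}$. If $j=0$, then $\sigma_i\ge x_0=0$. In both cases $(\overline\sigma_i+\lambda)/(\sigma_i+\lambda)$ lies between $1/(1+\epsilon)$ and $1+\epsilon$, which gives the claimed error.
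\end{proof}

\subsection{Spectral norm and condition number}

We now remove the assumption on $\mu(A)$. Only the matrices present at the times of the queries will matter.

\begin{theorem}\label{scalefree}
Let $\Gamma\ge1$ and $0<\epsilon\le1$. There is a QRAM data structure for an arbitrary real matrix, with amortized time $\tO(\Gamma/\epsilon^2)$ per operation, that answers the following query. Given $i$, it either returns $\sigma_i$ to relative error $\epsilon$, or correctly reports that $\sigma_i<\mu(A)/\Gamma$.
\end{theorem}

\begin{proof}
We store $A$ as in Theorem \ref{kp}. The query is trivial if $A=0$. Otherwise $\mu(A)$ lies in one of $O(b+\log d)$ intervals $(\mu/2,\mu]$ with $\mu$ a power of two. For each such $\mu$ we keep a copy of the data structure of Theorem \ref{spectrum}, with $\lambda=\mu/(4\Gamma)$ and accuracy $\epsilon/4$. An update is not applied to these copies at once. Its position is added to a pending set for each of them.

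To answer a query, select the copy with $\mu/2<\mu(A)\le\mu$. First set all its pending positions to zero, then write the current values at these positions, and empty the pending set. Each intermediate matrix is obtained by zeroing entries either of the matrix previously held by the copy or of the current $A$. So the bound $\mu$ always holds for the copy. Each update to $A$ causes at most two updates to each copy, which gives the amortized time.

Now read $\overline\sigma_i$, which satisfies $|\overline\sigma_i-\sigma_i|\le\frac\epsilon4(\sigma_i+\lambda)$. If $\overline\sigma_i\ge\lambda$, then $\lambda\le\frac53\sigma_i$. The error is then at most $\epsilon\sigma_i$, and we return $\overline\sigma_i$. Otherwise $\sigma_i<\frac53\lambda<\mu(A)/\Gamma$, and we report this.
\end{proof}

For $i=1$ the second outcome cannot occur if $\Gamma\ge\mu(A)/\norm A$. The choices $\Gamma=\sqrt n$ and $\Gamma=\sqrt s$ prove Result \ref{r2}. Querying the first and last singular values gives the condition number to relative error $O(\epsilon)$, for $\epsilon\le1/2$, whenever $\mu(A)/\sigma_{\min}\le\Gamma$.

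\section{Applications}

\subsection{Rank and determinant}

Let $\det_+(A)$ denote the product of the nonzero singular values of $A$. For an invertible matrix it equals $|\det A|$.

\begin{theorem}\label{det}
Let $0<\lambda\le\mu$ and $0<\eta\le1/2$, and suppose that $\mu(A)\le\mu$ at all times. There is a QRAM data structure with worst-case update time $\tO(\mu/\lambda\eta)$ that, whenever $A$ has no singular value in $(0,\lambda)$, returns the rank of $A$ and an estimate of $\ln\det_+(A)$ with additive error $\eta$.
\end{theorem}

\begin{proof}
Use Theorem \ref{spectrum} with $\epsilon=1/4$. Under the gap assumption, $\overline\sigma_i\le\lambda/4$ if $\sigma_i=0$, and $\overline\sigma_i\ge\lambda/2$ otherwise. A binary search gives the rank, which we call $\ell$.

Let $J_1$ be the least integer with $4^{-J_1}\mu^2\le\eta/d$, and let $J_0$ be the greatest integer with $4^{1-J_0}\lambda^2\ge\ln(d/\eta)$. Then $J_0\le J_1$. With $g_2$ from \eqref{profiles}, put $F(y)=\sum_{j=J_0}^{J_1}g_2(y/2^j)$. We have $F(0)=(J_1-J_0+1)\ln4$, and for $y\ne0$,
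\[
F(y)=\int_{4^{-J_1}}^{4^{1-J_0}}e^{-ry^2}\frac{dr}r=\mathcal E(4^{-J_1}y^2)-\mathcal E(4^{1-J_0}y^2),
\qquad \mathcal E(x)=\int_x^\infty e^{-r}\frac{dr}r .
\]
Here $0\le\mathcal E(x)\le e^{-x}$ for $x\ge1$. With Euler's constant $\gamma_E$, we also have $\mathcal E(x)+\gamma_E+\ln x=\int_0^x(1-e^{-r})\,dr/r\in[0,x]$. So for $\lambda\le|y|\le\mu$,
\[
\big|F(y)-(J_1\ln4-\gamma_E-2\ln|y|)\big|\le\eta/d .
\]
Summing over the eigenvalues of $H(A)$, we find that $\tr F(H(A))$ is within $\eta$ of
\[
(d-2\ell)F(0)+2\ell\,(J_1\ln4-\gamma_E)-4\ln{\det}_+(A).
\]
The function $F$ is a sum of $K=J_1-J_0+1=\tO(1)$ filters centered at zero, each of width at least $\lambda/\sqrt{\ln(d/\eta)}$. Theorem \ref{sums} maintains each of their traces to error $\eta/K$, in total time $\tO(\mu/\lambda\eta)$ per update. Since $\ell$ is known, we can solve for $\ln\det_+(A)$ with error at most $\eta/2$.
\end{proof}

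The gap is needed only when an answer is read, and the matrix may be badly conditioned in between. As an example, let $A$ be the oriented incidence matrix of a graph on $n$ vertices with maximum degree $s$. An edge update changes two entries, and $\mu(A)\le\sqrt{2s}$. By the matrix-tree theorem, a connected graph has $\det_+(A)^2/n$ spanning trees. So with update time $\tO(\sqrt s/\lambda\eta)$ we know this number within a factor $e^{\pm2\eta}$, whenever the second smallest Laplacian eigenvalue is at least $\lambda^2$.

\subsection{Weighted least squares}

\begin{theorem}\label{wls}
Let $X$ be a fixed matrix stored as in Theorem \ref{kp}, and let $W$ be a diagonal matrix of weights in $[0,1]$, initially zero. Theorems \ref{spectrum} and \ref{det} hold for $A=\sqrt WX$ with $\mu=\mu(X)$, where an update now assigns a new value to one weight.
\end{theorem}

\begin{proof}
Only the implementation of the path in Theorem \ref{sums} changes. We record the past values of the weights. A controlled rotation block encodes $\sqrt W$ at any past time, and its product with the encoding of $X$ gives $A/\mu(X)$.

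Changing $w_i$ to $w_i'$ adds $c\,e_i\hat x_i^T$ to $A$. Here $\hat x_i$ is the $i$-th row $x_i$ of $X$ normalized, and $c=(\sqrt{w_i'}-\sqrt{w_i})\norm{x_i}$, so $|c|\le\mu(X)$. Zero rows can be ignored. The data structure for $X$ gives $\norm{x_i}$ and prepares $\ket{\hat x_i}$ in time $\tO(1)$ \cite{KP16}. We use \eqref{twosteps} with $\hat x_i$ in place of $e_j$. When a new instance is built, we copy weights in place of entries.
\end{proof}

The eigenvalues of $X^TWX$ are the squares of these singular values. The step size and the number of steps for the gradient descent algorithm of \cite{KP} can thus be read from the data structure after every change of weights, provided that the smallest eigenvalue is at least $\lambda^2$.

\subsection{Comparison with classical algorithms}

\begin{proposition}\label{classical}
Suppose that a classical algorithm gives the guarantee of Theorem \ref{det} for $3$-sparse $n\times n$ matrices, in amortized time $n^a\poly(\mu/\lambda,1/\eta,b)$ per update including setup. Then the trace of a circuit $U$ of $T$ Hadamard and Toffoli gates on $v$ qubits can be estimated classically, to additive error $1/10$, in time $2^{(1+a)v}\poly(v,T)$.
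\end{proposition}

\begin{proof}
Let $U=U_T\cdots U_1$. Add one qubit, and let $U_{T+1}$ act on it as $\frac12R_\phi$, where $R_\phi$ is the plane rotation by $\phi$. With a clock register taken modulo $T+1$, put
\[
S=\sum_{t=1}^{T+1}\ket t\langle t-1|\otimes U_t,\qquad A_\phi=I-S .
\]
The matrix $A_\phi$ is $3$-sparse, has dimension $n=2^{v+1}(T+1)$, and satisfies $\mu(A_\phi)\le3$. Since $\norm S\le1$ and $\norm{S^{T+1}}=1/2$, we have $\norm{A_\phi^{-1}}\le2(T+1)$. Block elimination gives
\[
\ln\det A_\phi=\ln\det\big(I-\tfrac12R_\phi\otimes U\big)=-\sum_{j\ge1}\frac{2\cos(j\phi)}{j\,2^j}\tr U^j .
\]
Take $K=v+10$ and $\phi_l=2\pi l/K$. Then
\[
-\frac2K\sum_{l=0}^{K-1}\cos(\phi_l)\ln\det A_{\phi_l}=\sum_{j\equiv\pm1\ (\mathrm{mod}\ K)}\frac{2\tr U^j}{j\,2^j},
\]
and the right side is within $2^{v+3-K}=2^{-7}$ of $\tr U$. We build each $A_{\phi_l}$ with $O(n)$ updates and read its log-determinant to error $1/100$. Rounding the entries to $O(v+\log T)$ bits changes each log-determinant by less than $1/100$. The total error is below $1/10$.
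\end{proof}

Any $a<1$ would improve on the time $4^v\poly(v,T)$ obtained by simulating the circuit on every basis state. The quantum data structure of Theorem \ref{det} has polylogarithmic update time on these instances when $T=\poly(v)$.

\begin{thebibliography}{99}

\bibitem{AS} D. Adil and T. Saranurak. Decremental $(1+\epsilon)$-approximate maximum eigenvector: dynamic power method. arXiv:2402.17929, 2024.

\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48(4):778--797, 2001.

\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5):1510--1523, 1997.

\bibitem{BS} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms} 1(4):301--358, 1980.

\bibitem{BKZ} J. van den Brand, V. Kumar and D. J. Zhang. Dynamic rank, basis, and matching. arXiv:2605.09917, 2026.

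\bibitem{BNS} J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. \emph{FOCS}, 2019. arXiv:1905.05067.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305:53--74, 2002.

\bibitem{CGJ} S. Chakraborty, A. Gily\'en and S. Jeffery. The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation. \emph{ICALP}, 2019. arXiv:1804.01973.

\bibitem{Dal} A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086, 2024.

\bibitem{DSST} J. R. Driscoll, N. Sarnak, D. D. Sleator and R. E. Tarjan. Making data structures persistent. \emph{J. Comput. Syst. Sci.} 38(1):86--124, 1989.

\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

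\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. \emph{STOC}, 2019. Numbering as in arXiv:1806.01838.

\bibitem{HHL} A. W. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.} 103:150502, 2009.

\bibitem{IJ} T. Ito and S. Jeffery. Approximate span programs. \emph{ICALP}, 2016.

\bibitem{KP16} I. Kerenidis and A. Prakash. Quantum recommendation systems. \emph{ITCS}, 2017.

\bibitem{KP} I. Kerenidis and A. Prakash. Quantum gradient descent for linear systems and least squares. \emph{Phys. Rev. A} 101:022316, 2020. arXiv:1704.04992.

\bibitem{Krein} M. G. Krein. On the trace formula in perturbation theory. \emph{Mat. Sbornik} 33(75):597--626, 1953.

\bibitem{LS} A. Luongo and C. Shao. Quantum algorithms for spectral sums. arXiv:2011.06475, 2020.

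\bibitem{Ov} M. H. Overmars. \emph{The Design of Dynamic Data Structures}. Lecture Notes in Computer Science 156, Springer, 1983.

\bibitem{San} P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. \emph{FOCS}, 2004.

\end{thebibliography}
\end{document}
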